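# A Short Convergence Proof for Robust Dynamic Average Consensus with Dynamic Event-Triggered Communication

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper gives a short proof that the event-triggered dynamic average consensus algorithm of George, Yi and Yang drives every estimation error to zero. The assumptions are theirs: a connected undirected network, bounded differences between neighboring reference signals and between their derivatives, and triggering gains above an explicit threshold. The main observation is that a nondecreasing adaptive gain can cross the range in which it is too small only once. An error energy therefore obeys a stable scalar linear inequality with an integrable input, and convergence follows by integration. Neither Barbălat's lemma nor a uniform bound on the adaptive gains is used. The same estimate covers continuous communication. Zeno behavior is excluded separately, using only continuity of the reference signals.

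## I. Introduction

In dynamic average consensus, each of $n$ agents observes a signal $\phi_i(t)\in\mathbb R^r$ and must track the average $\bar\phi(t)$ by communicating with its neighbors. Early estimators were designed for signals that settle or vary slowly [2], [3]; see [4] for a survey. Signum coupling permits exact tracking of signals with bounded derivatives [5], and the estimators in [6], [7] achieve this without special initialization. These methods communicate continuously. The event-triggered schemes in [8] communicate at discrete instants and guarantee a bounded error.

George, Yi and Yang [1] combined adaptive signum coupling with a dynamic trigger of the kind developed in [9], [10]. Their main result, [1, Theorem 2], asserts exact asymptotic tracking from any initial estimator state. Its proof treats the sum of the errors and their disagreement separately. For the disagreement, it builds a Lyapunov function from a pseudoinverse-weighted edge energy, a penalty on the gains and the trigger variables. It then bounds the gains, deduces a bound on the derivative of the disagreement, establishes square integrability, and applies Barbălat's lemma.

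The closest later analysis known to us is that of Xu, Duan, Wen and Sun [11], who study a modified algorithm with a uniform minimum inter-event time. They use the energy of the full error, which avoids the initial splitting. They retain the gain penalty, the chain of boundedness arguments and Barbălat's lemma.

Here we remove those remaining steps for the algorithm of [1]. The adaptive gains are left out of the energy $U$, and we show that

$$\dot U\le-\lambda U+h,\qquad \lambda>0,$$

where $h$ is integrable whatever the trajectory does. The analysis has three features:

- One estimate proves convergence under both continuous and event-triggered communication, under the respective assumptions of [1]. It also gives an exponential rate when the initial gains are large enough.
- All positive values of the trigger parameters $\alpha_i,\delta_i,\theta_i$ are allowed. This includes $\delta_i>1$, which is claimed in [1] but for which one step of that proof is not justified (Remark 2).
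- The exclusion of Zeno behavior is independent of the convergence analysis and needs only continuous reference signals.

Several ingredients are borrowed. The separation of broadcast values from sampling errors follows [1], and the full error energy appears in [11]. Adding the trigger variables to an energy, bounding them below by exponentials, and using that bound against Zeno behavior come from [9], [10]. Comparing a monotone gain with an unknown threshold is classical in high-gain adaptive control [12]; see also [13]. Lemma 2 is a standard input–output fact [14]. Our contribution is the shorter proof obtained by treating the gain deficit as an integrable input.

## II. Preliminaries

### Notation

The Euclidean norm is $\|\cdot\|$. For a matrix, $\|\cdot\|_\infty$ is the norm induced by the maximum norm, and $(\cdot)^+$ is the Moore–Penrose inverse. Absolute values and $\operatorname{sgn}\{\cdot\}$ act entrywise, with $\operatorname{sgn}\{0\}=0$. For real $a$, let $a_+=\max\{a,0\}$. Vectors without an agent index are stacked over the network. Relations involving derivatives hold almost everywhere.

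### Network Model

As in [1], each link of the undirected graph $\mathcal G$ is counted as two opposite directed edges, giving $\ell$ edges in all. Let $\mathcal N_i$ be the set of neighbors of agent $i$. Let $B\in\mathbb R^{n\times\ell}$ be the incidence matrix, and put $\mathcal B=B\otimes I_r$.

The matrix $B(B^TB)^+B^T$ is the orthogonal projector onto the range of $B$. For a connected graph this range is $\mathbf 1_n^\perp$, so

$$\mathcal B(\mathcal B^T\mathcal B)^+\mathcal B^T=\Big(I_n-\tfrac1n\mathbf 1_n\mathbf 1_n^T\Big)\otimes I_r. \tag{1}$$

## III. Problem Formulation

The reference signals $\phi_i$ are continuous on $[t_0,\infty)$. Agent $i$ holds an estimate $x_i$ of $\bar\phi=\frac1n\sum_i\phi_i$. The goal is to make the error $\tilde x=x-\mathbf 1_n\otimes\bar\phi$ tend to zero.

**Assumption 1.** The graph $\mathcal G$ is undirected and connected.

**Assumption 2.** The vector of edge differences $q=\mathcal B^T\phi$ is locally absolutely continuous, and there are finite constants $\varphi,\dot\varphi$ with $\|q(t)\|_\infty\le\varphi$ and $\|\dot q(t)\|_\infty\le\dot\varphi$.

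The differentiable signals of [1, Assumption 2] satisfy this condition, since the mean value theorem makes their edge differences Lipschitz.

## IV. Robust Dynamic Average Consensus Algorithm

### A. Robust Algorithm

Let $\hat x$ denote the values that the agents make available to their neighbors. Put $\hat y=\mathcal B^T\hat x$, and let $\varepsilon=x-\hat x$ be the sampling error. Both algorithms of [1] have the form

$$
\begin{aligned}
\dot z&=-\gamma z-w, & x&=z+\phi,\\
w&=\mathcal B\operatorname{diag}[\kappa]\,s, & \dot\kappa&=|\hat y|.
\end{aligned} \tag{2}
$$

Here $\gamma>0$, the vector $\kappa\in\mathbb R^{r\ell}$ holds the adaptive gains, and $s=\operatorname{sgn}\{\hat y\}$. The initial values $z(t_0)$ and $\kappa(t_0)$ are arbitrary.

Under continuous communication, $\hat x=x$ and solutions are taken in the sense of Filippov, so $s_j$ may lie anywhere in $[-1,1]$ when $\hat y_j=0$. Under either form of communication,

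$$\hat y_js_j=|\hat y_j|. \tag{3}$$

By (1), $\tilde x=z+\mathcal B(\mathcal B^T\mathcal B)^+q$. Differentiating gives

$$\dot{\tilde x}=-\gamma\tilde x+d-w,\qquad d=\mathcal Bf,\qquad f=(\mathcal B^T\mathcal B)^+(\dot q+\gamma q). \tag{4}$$

Assumption 2 bounds $f$ and $d$:

$$
\begin{aligned}
\|f\|_\infty&\le c\triangleq(\gamma\varphi+\dot\varphi)\,\|(\mathcal B^T\mathcal B)^+\|_\infty,\\
\|d\|_\infty&\le b\triangleq(\gamma\varphi+\dot\varphi)\,\|\mathcal B(\mathcal B^T\mathcal B)^+\|_\infty.
\end{aligned} \tag{5}
$$

### B. Convergence Result

A gain works against the energy estimate only while it is below $c$. The first lemma shows that the total effect of this is finite.

**Lemma 1.** *Under Assumptions 1 and 2, for any choice of $\hat x$, every solution of (2) on $[t_0,\infty)$ satisfies*

$$\frac{d}{dt}\,\tfrac12\|\tilde x\|^2\le-\gamma\|\tilde x\|^2+h+\varepsilon^T(d-w), \tag{6}$$

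*where $h\triangleq\sum_j(c-\kappa_j)_+\,\dot\kappa_j$ is nonnegative and*

$$\int_{t_0}^\infty h\,dt\le\tfrac12\sum_j\big(c-\kappa_j(t_0)\big)_+^2. \tag{7}$$

**Proof.** We have $d-w=\mathcal B(f-\operatorname{diag}[\kappa]s)$ and $\mathcal B^T\tilde x=\mathcal B^Tx=\hat y+\mathcal B^T\varepsilon$. Hence

$$\tilde x^T(d-w)=\sum_j\hat y_j(f_j-\kappa_js_j)+\varepsilon^T(d-w).$$

By (3) and (5), the sum is at most $\sum_j(c-\kappa_j)|\hat y_j|\le h$. Together with (4), this gives (6). Finally, $h=-\frac{d}{dt}\frac12\sum_j(c-\kappa_j)_+^2$, which integrates to (7). ∎

**Lemma 2.** *Let $U\ge0$ be locally absolutely continuous on $[t_0,\infty)$. Suppose that $\dot U\le-\lambda U+h$, where $\lambda>0$ and $h\ge0$ is integrable. Then $U(t)\to0$.*

**Proof.** Multiplying by $e^{\lambda t}$ and integrating gives

$$U(t)\le e^{-\lambda(t-\tau)}U(\tau)+\int_\tau^\infty h,\qquad t\ge\tau\ge t_0. \tag{8}$$

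Let $t\to\infty$ and then $\tau\to\infty$. ∎

The continuous-communication result [1, Theorem 1] is now immediate.

**Theorem 1.** *Under Assumptions 1 and 2, every Filippov solution of (2) with $\hat x=x$ satisfies $\tilde x(t)\to0$, for any initial condition.*

**Proof.** The right-hand side of (2) is measurable and grows at most linearly in $(z,\kappa)$, uniformly in $t$. Filippov solutions of such an equation exist and extend to $[t_0,\infty)$ [15]. Since $\varepsilon=0$, Lemma 1 allows us to apply Lemma 2 with $U=\frac12\|\tilde x\|^2$ and $\lambda=2\gamma$. ∎

### C. Implementation

Let $\mu_{i,p}\in\mathbb R^r$ be the block of $\kappa$ belonging to the edge from $i$ to $p$. Then the coupling and adaptive law in (2) read

$$w_i=\sum_{p\in\mathcal N_i}\operatorname{diag}[\mu_{i,p}+\mu_{p,i}]\operatorname{sgn}\{\hat x_i-\hat x_p\},\qquad \dot\mu_{i,p}=|\hat x_i-\hat x_p|.$$

Symmetric initial gains remain symmetric, and we recover the agent-level equations (12)–(16) of [1]. Our proofs do not need this symmetry.

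## V. Dynamic Event-Triggered Robust Dynamic Average Consensus Algorithm

### A. Dynamic Event-Triggered Algorithm

Agent $i$ broadcasts at times $t_0=t^i_1<t^i_2<\cdots$, and $\hat x_i(t)=x_i(t^i_k)$ on $[t^i_k,t^i_{k+1})$. Fix $\beta_i\ge0$ and positive constants $\alpha_i,\delta_i,\theta_i,\eta_i(t_0)$. The internal dynamics and triggering law of [1] are

$$\dot\eta_i=-\alpha_i\eta_i-\delta_ig_i,\qquad g_i\triangleq\beta_i\|\varepsilon_i\|_1-w_i^T\varepsilon_i, \tag{9}$$

$$t^i_{k+1}=\min\{t\ge t^i_k:\ \theta_ig_i(t)\ge\eta_i(t)\}. \tag{10}$$

The test in (10) is evaluated before $\hat x_i$ is reset. The parameter range $\delta_i\ge1$, $0<\theta_i<1$ of [1] is a special case.

The solution is constructed one event at a time. With $\hat x$ frozen, the equations for $\kappa$, $z$ and $\eta$ can be integrated in that order for all later times. We follow this solution until some agent meets its test. Before then $\theta_ig_i<\eta_i$, so (9) gives $\dot\eta_i\ge-(\alpha_i+\delta_i/\theta_i)\eta_i$. The variable $\eta_i$ does not jump at events, and therefore

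$$\eta_i(t)\ge\eta_i(t_0)\,e^{-(\alpha_i+\delta_i/\theta_i)(t-t_0)}>0. \tag{11}$$

A broadcast can change $w$, so the tests are repeated at the same instant until none is met. The order of these broadcasts plays no role below. An agent that has just broadcast has $g_i=0<\eta_i/\theta_i$, so it broadcasts at most once per instant. Afterwards $\theta_ig_i<\eta_i$ for every $i$, and by continuity any further event is strictly later.

This defines a solution on $[t_0,T)$, where either $T=\infty$ or the events accumulate at a finite time $T$. The latter possibility is Zeno behavior. It is ruled out by Theorem 3, whose proof uses none of the convergence results.

### B. Convergence Result

The following is Assumption 3 of [1].

**Assumption 3.** For every agent, $\beta_i\ge b$, with $b$ as in (5).

**Theorem 2.** *Under Assumptions 1–3, the algorithm (2), (9), (10) satisfies $\tilde x(t)\to0$ for any $z(t_0)$ and $\kappa(t_0)$ and any positive $\gamma,\alpha_i,\delta_i,\theta_i,\eta_i(t_0)$. If in addition $\kappa_j(t_0)\ge c$ for all $j$, the convergence is exponential.*

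**Proof.** By Theorem 3, the solution exists on $[t_0,\infty)$ and has finitely many events in each bounded interval. Put

$$U=\tfrac12\|\tilde x\|^2+\sum_i\frac{\eta_i}{\delta_i},\qquad \lambda=\min\{2\gamma,\alpha_1,\dots,\alpha_n\}.$$

Since $\|d\|_\infty\le\beta_i$ for every $i$, we have $\varepsilon^T(d-w)\le\sum_ig_i$. Adding (6) to the equations (9), each divided by $\delta_i$, cancels the terms $g_i$:

$$\dot U\le-\gamma\|\tilde x\|^2-\sum_i\frac{\alpha_i\eta_i}{\delta_i}+h\le-\lambda U+h.$$

By (11), $U\ge\frac12\|\tilde x\|^2$. By (7), $h$ is integrable. Lemma 2 now gives $\tilde x(t)\to0$.

If $\kappa_j(t_0)\ge c$ for all $j$, then $h=0$, and (8) gives $\|\tilde x(t)\|^2\le2U(t_0)e^{-\lambda(t-t_0)}$. ∎

**Remark 1.** Boundedness of the gains is not used implicitly. Lemma 1 needs only $\dot\kappa_j\ge|\hat y_j|$. All the proofs therefore also apply to the law $\dot\kappa_j=|\hat y_j|+1$, under which every gain tends to infinity. For the original law, boundedness can be recovered if desired: keeping $\sum_j(c-\kappa_j)\dot\kappa_j$ in place of $h$ shows that $U+\frac12\sum_j(\kappa_j-c)^2$ is nonincreasing.

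**Remark 2.** In [1], the variables $\eta_i$ enter the Lyapunov function with unit weights. This leaves the term $\sum_i(1-\delta_i)g_i$, which is then discarded. The step is valid when every $\delta_i=1$. For $\delta_i>1$ it requires a further argument, because $g_i$ can be negative when $\|w_i\|_\infty>\beta_i$. The weights $1/\delta_i$ remove this term.

### C. Exclusion of Zeno Behavior

The next result contains [1, Theorem 3] and does not need Assumptions 1–3.

**Theorem 3.** *For any undirected graph, any continuous reference signals, any $\beta_i\ge0$ and any positive $\gamma,\alpha_i,\delta_i,\theta_i,\eta_i(t_0)$, the solution of (2), (9), (10) exists on $[t_0,\infty)$ and has finitely many events in each bounded interval.*

**Proof.** Suppose that $T<\infty$, and let

$$N(t)=\max_{t_0\le\tau\le t}\|(z(\tau),\kappa(\tau))\|_\infty .$$

Each $\hat x_i$ is a past value of $z_i+\phi_i$, and $\phi$ is bounded on $[t_0,T]$. Thus (2) gives $\|(\dot z,\dot\kappa)\|_\infty\le C(1+N)$ for some constant $C$, and so $N(t)\le N(t_0)+C\int_{t_0}^t(1+N)$. By Grönwall's inequality, $N$ is bounded on $[t_0,T)$.

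It follows that $\dot z$ is bounded, so $x=z+\phi$ has a limit at $T$. Also, every value of $w$ used in a test satisfies $\|w\|_\infty\le\bar w\triangleq\|\mathcal B\|_\infty\sup N$.

Some agent $i$ has infinitely many event times $t^i_k\uparrow T$. At these times, (10) gives

$$\eta_i(t^i_{k+1})\le\theta_i(\beta_i+\bar w)\,\big\|x_i(t^i_{k+1})-x_i(t^i_k)\big\|_1 .$$

The right side tends to zero as $k\to\infty$. By (11), the left side is bounded away from zero. This contradiction shows that $T=\infty$. ∎

**Remark 3.** The corresponding proof in [1] invokes bounds on $x_i$ and $\dot x_i$ that are uniform in time. Assumption 2 does not supply these, as the signals $\phi_1=\dots=\phi_n=t^2\mathbf 1_r$ show. The proof above needs only continuity on a bounded interval. As in [1], no lower bound on inter-event times that is uniform over $[t_0,\infty)$ is claimed.

## VI. Conclusion

Under the assumptions of [1], convergence of the event-triggered estimator reduces to the scalar inequality $\dot U\le-\lambda U+h$. The trigger variables cancel the effect of sampling, and the input $h$ is integrable because each adaptive gain crosses the range below $c$ at most once. Setting the sampling error to zero gives the continuous-communication theorem. Zeno behavior is excluded by continuity of the estimates and positivity of the trigger variables. The algorithm itself is unchanged, and simulations of it can be found in [1].
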